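# THE PRICE OF CAUSALITY IN SMART-GRID POWERED MIMO DOWNLINKS WITH TWO-WAY ENERGY TRADING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A base station trades energy under a time-averaged cost budget. A causal controller with battery capacity $C$ is compared with a clairvoyant scheduler with capacity $c\le C$, both with charging limit $P_b$. Channels, harvests and prices are arbitrary, except that harvests are bounded, prices lie in a range of width $W$, and the average cost of idling converges to a value at least $g$ below the budget. The worst-case cost of causality is shown to be a transmit-power loss by the factor $\varphi=(1+\sqrt{1+4b})/2$, where $b=JWc^2/(Cg)$ and $J$ is a martingale constant depending only on $c/P_b$. For fixed $c/P_b$, this law is asymptotically exact as $\varphi C/c\to\infty$. It is exact, with $J=1/8$, when $c\le P_b$ and $2\varphi C/c$ is an integer. For equal batteries of any size $C\in P_b\mathbb N$, unit user weights and $WP_b\ge g$, the worst-case throughput gap is $\frac12\log(WP_b/g)+O(1)$ per spatial stream. Without sell-back and circuit power, the gap is at most doubly logarithmic.

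*Index Terms*— MIMO broadcast channels, smart grids, online control, lower bounds, martingale inequalities.

## 1. INTRODUCTION

A base station (BS) with a battery can buy energy cheaply, sell it dearly, and spend the proceeds on transmission. For multi-input multi-output (MIMO) downlinks under an average cost budget, Chen, Chen, Wang and Giannakis [1] gave an online controller whose throughput is within $O(1/C)$ of the offline optimum. Their guarantee requires i.i.d. inputs, and its constant grows with the largest channel gain and with the inverse of the lowest selling price. Since electricity prices are correlated in time, it is natural to ask how much of this guarantee survives without independence.

The closest results concern trading profit alone. Neely [2] approaches the profit of fixed-lookahead policies on arbitrary price paths, using a price that is linear in the inventory; see [3] for batteries. Comparisons with full hindsight are known for i.i.d. and random-order prices [4, 5]. For adversarial prices, Azar et al. [6] obtain a logarithmic competitive ratio when the benchmark pays inflated purchase prices, and show that no finite ratio exists otherwise. On the communication side, a constant throughput gap is known for i.i.d. energy harvesting without a grid [7]. None of these works determines the throughput that foresight buys when trading finances transmission.

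This paper quantifies that value as a loss in transmit power, for arbitrary inputs with bounded prices and harvests and a positive long-run budget margin. Theorem 1 gives explicit upper and lower bounds, and identifies the loss in the two regimes stated in the abstract. The upper bounds need no input statistics and no bound on the channel gains. The lower bounds use high SNR and an inactive peak-power limit, and they hold even if the controller knows the price law.

In particular, the vanishing gap of [1] cannot be extended uniformly to finite-state Markov prices, by any algorithm. The hard chain depends on $C$, so this does not conflict with large-battery limits for a fixed process. Theorem 2 shows that, when there is no circuit power, the large gap is caused by selling energy.

Section 2 describes the model. Section 3 develops the controller and the lower bounds. Section 4 evaluates the bounds, and Section 5 concludes.

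## 2. SYSTEM MODELING

The model is that of [1], with symmetric charging limits. Slots are indexed by $t\ge1$, logarithms are natural, and $\langle a_t\rangle_T:=\frac1T\sum_{t\le T}a_t$.

### 2.1. MIMO Downlink Channels

A BS with $N_t$ antennas serves $K$ users with $N_r$ antennas each and weights $w_1\ge\dots\ge w_K>w_{K+1}=0$. By uplink-downlink duality [1, Lemma 1], the largest weighted sum rate at power $P$ is

$$R_t(P)=\max_{\boldsymbol Q_k\succeq0,\ \sum_k\mathrm{tr}\boldsymbol Q_k=P}\ \sum_{k=1}^K(w_k-w_{k+1})\log\Big|\boldsymbol I+\sum_{j\le k}\boldsymbol H_{j,t}^\dagger\boldsymbol Q_j\boldsymbol H_{j,t}\Big|.$$

This function is continuous, concave and nondecreasing, with $R_t(0)=0$. Put $N:=w_1\min\{N_t,KN_r\}$. Each inner matrix sum has rank at most $\min\{N_t,KN_r\}$, so scaling the covariances gives

$$R_t(sP)\ge\max\{sR_t(P),\ R_t(P)-N\log(1/s)\},\qquad 0<s\le1.\tag{1}$$

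### 2.2. Smart Grid Operations

After seeing the inputs of slot $t$, the BS chooses a transmit power $P_t\in[0,P^{\max}]$ and a discharge $x_t\in[-P_b,P_b]$. The stored energy $C_t=C_{t-1}-x_t$ must stay in $[0,C]$. The harvest is $E_t\in[0,E^{\max}]$ and the circuit power is $P_c\ge0$. The selling and purchase prices satisfy $0\le\beta^{\min}\le\beta_t<\alpha_t\le\alpha^{\max}$, and $W:=\alpha^{\max}-\beta^{\min}$. The slot costs $G_t(P_t-x_t)$, where

$$G_t(v):=\alpha_t[v+P_c-E_t]^+-\beta_t[v+P_c-E_t]^-$$

is convex, with slopes in $[\beta^{\min},\alpha^{\max}]$.

Let $G^{\max}$ be the budget. An input sequence is *admissible with margin $g>0$* if $G_0:=\lim\langle G_t(0)\rangle_T$ exists and $G_0\le G^{\max}-g$. No probabilistic assumption is made.

## 3. DYNAMIC RESOURCE ALLOCATION AND ITS LIMITS

A *clairvoyant schedule* $(P_t^*,u_t)$ may depend on the entire input. It obeys the same power and charging limits, and its stored energy $y_t=y_{t-1}-u_t$ stays in $[0,c]$, where $0<c\le C$. As in [1, (4b)], its average cost converges to a limit of at most $G^{\max}$. The case $c=C$ is the offline problem of [1].

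Call a *power loss* $\rho\ge1$ achievable if, for every $\eta>0$, some causal controller does the following on every admissible input. It respects the battery, it satisfies $\limsup\langle G_t(P_t-x_t)\rangle_T\le G^{\max}$, and

$$\liminf_{T\to\infty}\big\langle R_t(P_t)-R_t(P_t^*/\rho)\big\rangle_T\ge-\eta\quad\text{for every clairvoyant schedule.}\tag{2}$$

Randomized controllers must meet these conditions almost surely. By (1), loss $\rho$ implies a throughput gap of at most $N\log\rho+\eta$.

Given $(\beta^{\min},\alpha^{\max},c,C,P_b,g)$, let $\rho^*$ be the infimum of the losses achievable for all values of the remaining parameters. Write

$$\Theta:=\frac{Wc^2}{Cg},\qquad n:=\frac c{P_b},\qquad \ell:=\lceil n\rceil,\qquad\varphi(b):=\frac{1+\sqrt{1+4b}}2,$$

so that $\varphi(b)(\varphi(b)-1)=b$.

The notation $a_t\preceq b_t$ means that $a_t\le b_t+\Phi_{t-1}-\Phi_t$ for some bounded sequence $\Phi_t$. The corresponding equality is written $a_t\simeq b_t$.

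### 3.1. Storage-Curve Online Control

In [1], the battery multiplier is measured in throughput, which couples it to the budget multiplier. Here stored energy has an internal price $p_t$ measured in money.

A *storage curve* is a continuous function $Y_t(p)$, determined by the past, on an open interval that is unbounded above. It tends to $+\infty$ at the left end and to $-\infty$ at the right end. Whenever $C_{t-1}\in[0,C]$, it satisfies

$$Y_t(p)\ge0\ \text{ for }p\le\alpha^{\max},\qquad Y_t(p)\le C\ \text{ for }p\ge\beta^{\min}.\tag{3}$$

**Controller.** Fix $\bar\lambda,\eta>0$, and set $q_0=0$ and $\lambda_1=\bar\lambda$. In each slot, do the following.

*Energy management.* Find $p_t$ and

$$(P_t,x_t)\in\arg\max_{0\le P\le P^{\max},\,|x|\le P_b}\big\{R_t(P)/\lambda_t-G_t(P-x)-p_tx\big\}\tag{4}$$

such that $C_{t-1}-x_t=Y_t(p_t)$.

*Broadcast schedule.* Transmit with covariances attaining $R_t(P_t)$.

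*Multiplier update.* With $e_t:=G_t(P_t-x_t)-G^{\max}$ and $q_t:=\frac1t\sum_{\tau\le t}e_\tau$, set
$$\lambda_{t+1}=\Lambda(q_t):=\bar\lambda\exp\big(\min\{0,\bar\lambda q_t/\eta\}\big).$$

**Lemma 1** *The controller is well defined and keeps $C_t\in[0,C]$. Every maximizer $(P,x)$ of (4), at any price $p$, satisfies*
$$G_t(P-x)+px\le G_t(0)+N/\lambda_t.\tag{5}$$

*Proof.* The maximizing discharges at price $p$ form a nonempty compact interval $X(p)$ with closed graph. Let $f(p)=C_{t-1}-Y_t(p)$. The sets $\{p:\max X(p)\ge f(p)\}$ and $\{p:\min X(p)\le f(p)\}$ are relatively closed, nonempty, and cover the domain. They therefore intersect, which gives $p_t$.

If $p_t>\alpha^{\max}$, the objective strictly decreases in $x$. Hence $x_t>0$ forces $p_t\le\alpha^{\max}$, and then $C_t\ge0$ by (3). Likewise, $x_t<0$ forces $C_t\le C$.

Finally, compare $(P,x)$ with $(sP,sx)$. Convexity of $G_t$ and (1) give
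$$(1-s)[G_t(P-x)+px-G_t(0)]\le N\log(1/s)/\lambda_t.$$
Divide by $1-s$ and let $s\uparrow1$. ∎

**Lemma 2** *The multipliers have the following properties.*

*(a) $\liminf\langle\lambda_te_t\rangle_T\ge-\eta$.*

*(b) If $\langle a_t\rangle_T\to a\ge0$, then $\liminf\langle\lambda_ta_t\rangle_T\ge0$.*

*(c) If $-p_tx_t\preceq D$ for a constant $D<g$, and $\bar\lambda=N/(g-D)$, then the budget is met.*

*Proof.* The $e_t$ are bounded, $q_t-q_{t-1}=(e_t-q_{t-1})/t$, and $\Lambda$ is Lipschitz.

(a) The function $F(q)=\int_{-\infty}^q\Lambda$ satisfies $F\ge0$ and $F(q)-q\Lambda(q)\le\eta$. Thus
$$tF(q_t)-(t-1)F(q_{t-1})=\lambda_t(e_t-q_{t-1})+F(q_{t-1})+O(1/t)\le\lambda_te_t+\eta+O(1/t).$$
Summing over $t$ proves the claim.

(b) The partial sums of $a_t-a$ are $o(t)$, and $\lambda_{t+1}-\lambda_t=O(1/t)$. Summation by parts gives $\sum_{t\le T}\lambda_t(a_t-a)=o(T)$.

(c) Let $t_0\le T$ be the last time with $q_{t_0}\le0$. For $t_0+2\le t\le T$ we have $\lambda_t=\bar\lambda$, so (5) gives $e_t\le G_t(0)-G_0+\Phi_{t-1}-\Phi_t$. Therefore
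$$Tq_T\le O(1)+2\max_{t\le T}\Big|\sum_{\tau\le t}(G_\tau(0)-G_0)\Big|=o(T).\qquad∎$$

Scaling a clairvoyant schedule by $s$ frees $(1-s)g$ of the budget. The next lemma uses that money to pay for the controller's trading errors.

**Lemma 3** *Let $0<s<1$ and $0\le D\le(1-s)g$. Suppose that, on every input, a storage curve guarantees $p_t(su_t-x_t)\preceq D$ for all clairvoyant schedules. Then the loss $1/s$ is achievable.*

*Proof.* Take $\bar\lambda=N/(g-D)$. Applying the hypothesis to the idle schedule $u_t=0$, Lemma 2(c) gives the budget constraint.

Put $\bar G_t=sG_t(P_t^*-u_t)+(1-s)G_t(0)$. Then $\bar G_t\ge G_t(sP_t^*-su_t)$, and $\lim\langle\bar G_t\rangle_T\le G^{\max}-(1-s)g$. Optimality in (4) gives
$$R_t(P_t)-R_t(sP_t^*)\ge\lambda_te_t+\lambda_t\big[G^{\max}-\bar G_t-D-\Phi_{t-1}+\Phi_t\big].$$
The average of the bracket converges to a nonnegative limit. Lemma 2(a) and (b) now give (2). ∎

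### 3.2. Two Storage Curves

The first curve is a damped version of the linear rules in [2, 3]. With it, each slot requires one convex program. Define
$$\bar J(n):=\begin{cases}1/8,&n\le\sqrt2,\\ \sqrt{n^2-1}/(4n^2),&n>\sqrt2.\end{cases}$$

**Lemma 4** *The loss $\varphi(\bar J(n)\Theta)$ is achievable.*

*Proof.* Let $\kappa=W/C$ and $\gamma\ge1$, and take
$$Y_t(p)=(1-1/\gamma)C_{t-1}+(\alpha^{\max}-p)/(\kappa\gamma).$$
This curve satisfies (3), and it gives $p_t=\alpha^{\max}+\kappa(\gamma x_t-C_{t-1})$.

Abbreviate $x=x_t$, $u=su_t$, $d=C_{t-1}$ and $y=s(y_{t-1}-c/2)$. In one slot, $(d,y)$ moves to $(d-x,y-u)$. The increments of the bounded quantities $d,y,d^2,y^2,dy$ show that
$$x\simeq0,\quad u\simeq0,\quad dx\simeq x^2/2,\quad yu\simeq u^2/2,\quad du+yx\simeq xu.$$
Consequently,
$$\frac{p_t(u-x)}\kappa\simeq\big(y+(\gamma-1)u\big)x-\big(\gamma-\tfrac12\big)x^2\le\frac{(y+(\gamma-1)u)^2}{4\gamma-2}\simeq\frac{y^2+\gamma(\gamma-1)u^2}{4\gamma-2}.$$

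Use $|y|\le sc/2$ and $|u|\le sc/n$, and choose $\gamma$ with $(2\gamma-1)^2=\max\{1,n^2-1\}$. The last expression is then at most $s^2c^2\bar J(n)$. So we may take $D=s^2g\bar J(n)\Theta$. This equals $(1-s)g$ when $1/s=\varphi(\bar J(n)\Theta)$, and Lemma 3 applies. ∎

The sharp constant comes from an extremal problem for martingales. For $\xi\in\mathbb R^L$, let
$$V(\xi):=\max\Big\{\sum_{i=1}^L\omega_i\xi_i:\ |\omega_i|\le\tfrac12,\ |\omega_{i+1}-\omega_i|\le\tfrac1n\Big\}.$$
This is the hindsight profit of a unit battery on the price increments $\xi$. Define
$$A_L:=\sup\mathbb E\Big[V(\xi)-\tfrac12\sum_i\xi_i^2\Big],\qquad J(n):=\inf_{L\ge1}\frac{A_L}L,\tag{6}$$
where the supremum is over finitely valued martingale difference sequences.

Since $V(\xi)\le\frac12\sum|\xi_i|$, we have $J\le1/8$. Placing independent steps $\pm\frac12$ at $i=1,1+\ell,\dots$ shows that $J\ge1/(8\ell)$.

The second curve adds a hedge to a linear curve. The hedge is built by Burkholder's concave-envelope method [8, 9]. The fact that a linear inventory rule earns the quadratic variation of the price is familiar from market making [10].

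**Lemma 5** *Every $\rho>1$ with $(\rho-1)(\rho-c/C)>J(n)\Theta$ is achievable.*

*Proof.* We first construct continuous functions $h_i(\xi_{<i})\in[-\frac12,\frac12]$ such that
$$V(\xi)\le A_L+\sum_i\big(h_i\xi_i+\xi_i^2/2\big)\qquad\text{for all }\xi\in\mathbb R^L.\tag{7}$$

Set $B_L=V$, and define recursively
$$\tilde B_i(\xi_{<i},a)=\sup_\zeta\mathbb E\big[B_i(\xi_{<i},a+\zeta)-\zeta^2/2\big],\qquad B_{i-1}(\xi_{<i})=\tilde B_i(\xi_{<i},0),$$
where $\zeta$ ranges over finitely valued variables of mean zero. By induction, these functions are finite, convex, and $\frac12$-Lipschitz in each coordinate. Dynamic programming gives $B_0=A_L$.

The function $f(a)=\tilde B_i(\xi_{<i},a)-a^2/2$ is the concave envelope of $B_i(\xi_{<i},a)-a^2/2$. Since $f$ is concave and $f+a^2/2$ is convex, $f$ is differentiable. Put $h_i=f'(0)\in[-\frac12,\frac12]$. Then
$$B_i(\xi_{\le i})-\xi_i^2/2\le f(\xi_i)\le B_{i-1}(\xi_{<i})+h_i\xi_i,$$
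and summing gives (7). Along a convergent sequence of histories, every limit point of $h_i$ is a supergradient at $0$ of the limiting $f$. That supergradient is unique, so $h_i$ is continuous.

Now let $s=1/\rho$ and $\kappa=W/(C-sc)$. Split the increments $\xi_t=(p_t-p_{t-1})/(\kappa sc)$, $t\ge2$, into consecutive blocks of length $L$. Let $h^{(t)}$ be the coefficient that (7) assigns to $\xi_t$ within its block. Given the past, $h^{(t+1)}$ is a continuous function of $p_t$. Hence
$$Y_t(p)=(\alpha^{\max}-p)/\kappa+sc\big(\tfrac12+h^{(t+1)}(p)\big)$$
is a storage curve. The prices $p_t$ are bounded, because $Y_t(p_t)\in[0,C]$.

Write $\Delta_t=p_t-p_{t-1}$ and $\omega_t=y_{t-1}/c-\frac12$. Summation by parts and $p_{t-1}\Delta_t\simeq-\Delta_t^2/2$ give
$$p_t(su_t-x_t)\simeq(sy_{t-1}-C_{t-1})\Delta_t\simeq\kappa s^2c^2\big(\omega_t\xi_t-h^{(t)}\xi_t-\xi_t^2/2\big).$$
The terms on the right are bounded, and by (7) each block sums to at most $\kappa s^2c^2A_L$. So we may take $D=\kappa s^2c^2A_L/L$. The requirement $D\le(1-s)g$ of Lemma 3 becomes $\Theta A_L/L\le(\rho-1)(\rho-c/C)$, which holds for some $L$. ∎

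### 3.3. Hard Price Processes

In this subsection $\beta^{\min}>0$. Take $E_t=P_c$ and $G^{\max}=g$, so that every price path is admissible. Take equal weights and a constant channel consisting of $\min\{N_t,KN_r\}$ parallel streams of equal gain. Then $R_t(P)=N\log(1+\sigma P)$, where $\sigma$ can be chosen freely.

**Lemma 6** *Let the prices and a process $z_t$ satisfy $\beta_t\le z_t\le\alpha_t\le z_t/r$, where $0<r\le1$. Assume that, almost surely:*

*(i) each causal controller has $\limsup\langle z_tx_t\rangle_T\le a_{\rm on}$, where $a_{\rm on}\ge0$;*

*(ii) some flow $u_t$ that is feasible for capacity $c$ has $\langle-G_t(-u_t)\rangle_T\to a_{\rm off}>-g$.*

*Then $\rho^*\ge\rho_0:=r(g+a_{\rm off})/(g+a_{\rm on})$. Moreover, for large $P^{\max}$, every causal controller that meets the budget has throughput gap at least $N\log\rho_0-o(1)$ as $\sigma\to\infty$.*

*Proof.* Define $P_t^*$ by $G_t(P_t^*-u_t)=G_t(-u_t)+g+a_{\rm off}$. Its average cost tends to $g$, and
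$$r(g+a_{\rm off})/z_t\le P_t^*\le(g+a_{\rm off})/\beta^{\min}.$$
It is therefore a clairvoyant schedule once $P^{\max}$ exceeds the right side.

Since $G_t(v)\ge z_tv$ for all $v$, a controller that meets the budget has $\limsup\langle z_tP_t\rangle_T\le g+a_{\rm on}$. Also,
$$R_t(P_t)-R_t(P_t^*/\rho)\le N\log\frac{\rho(\alpha^{\max}/\sigma+z_tP_t)}{r(g+a_{\rm off})}.$$
By Jensen's inequality, the upper limit of the average is at most $N\log(\rho/\rho_0)+o(1)$ as $\sigma\to\infty$. If $\rho<\rho_0$, this contradicts (2) for large $\sigma$ and small $\eta$. Taking $\rho=1$ gives the gap. ∎

**Lemma 7** *Let $m\ge1$ be an integer and $0<r<1$, with $W_r:=r\alpha^{\max}-\beta^{\min}/r>0$. There are prices driven by a finite-state Markov chain, with $\beta_t=r\alpha_t$, for which Lemma 6 holds with*
$$a_{\rm off}=\frac{cW_r}{2m\ell},\qquad a_{\rm on}=\frac{CW_r}{2m^2\ell}.$$

*Proof.* Let $\epsilon=W_r/m$. Let $z_t$ be a simple random walk on $\{\beta^{\min}/r+i\epsilon:0\le i\le m\}$ that moves once every $\ell$ slots and steps inward from the endpoints. After an up-step, quote $(\alpha_t,\beta_t)=(z_t/r,z_t)$. After a down-step, quote $(z_t,rz_t)$.

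For a causal controller,
$$\sum_{t\le T}z_tx_t=\sum_{t\le T}C_{t-1}(z_t-z_{t-1})+O(1).$$
Steps from interior points contribute bounded martingale differences, whose average vanishes almost surely. Steps from the top contribute at most zero. Steps from the bottom contribute at most $C\epsilon$ each, and form a fraction $1/(2m)$ of all steps. This gives $a_{\rm on}$.

The clairvoyant fills its battery at each local minimum, where $\alpha_t=z_t$. It empties the battery at each local maximum, where $\beta_t=z_t$. Both moves are possible because $\ell P_b\ge c$. It earns $c\epsilon$ per up-step, and half of all steps go up. This gives $a_{\rm off}$. ∎

### 3.4. Performance Limits

The main result follows by combining the two sides.

**Theorem 1** *Let $\beta^{\min}>0$ and $0<c\le C$.*

*(a) Put $\varphi_-=\varphi(\Theta/(8\ell))$ and $m_*=2\varphi_-C/c$, and let $m\ge2$ be an integer nearest to $m_*$. Then*
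$$\varphi_--(\varphi_--1)\Big(1-\frac{m_*}m\Big)^2\le\rho^*\le\varphi(\bar J(n)\Theta).\tag{8}$$
*In particular, if $c\le P_b$ and $m_*$ is an integer, then*
$$\rho^*=\frac12\left(1+\sqrt{1+\frac{Wc^2}{2Cg}}\right).$$

*(b) Fix $n$, and let the other parameters vary so that $M:=\varphi(J(n)\Theta)\,C/c\to\infty$. Then*
$$\frac{\rho^*-1}{\varphi(J(n)\Theta)-1}\to1.$$
*Furthermore, $1/(8\lceil n\rceil)\le J(n)\le\bar J(n)<1/(4n)$.*

*Proof.* (a) The upper bound is Lemma 4. For the lower bound, let $r\uparrow1$ in Lemma 7 and put $\theta=m_*/m$. The identity $\varphi_-(\varphi_--1)=\Theta/(8\ell)$ gives
$$a_{\rm off}/g=2(\varphi_--1)\theta,\qquad\varphi_-a_{\rm on}/g=(\varphi_--1)\theta^2.$$
Hence
$$\frac{g+a_{\rm off}}{g+a_{\rm on}}=\varphi_--\frac{(\varphi_--1)(1-\theta)^2}{1+a_{\rm on}/g},$$
and Lemma 6 proves (8). If $c\le P_b$, then $\ell=1$ and $\bar J=1/8$, so the bounds coincide when $m=m_*$.

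(b) Write $J=J(n)$ and $\varphi=\varphi(J\Theta)$. Define $\rho$ by $\rho-1=(\varphi-1)/(1-1/M)$. Then $\rho>\varphi$ and $\rho-c/C\ge\rho(1-1/M)$, so
$$(\rho-1)(\rho-c/C)\ge(\varphi-1)\rho>J\Theta.$$
Lemma 5 gives the upper bound.

For the lower bound, fix $L$. By (6), there is a finitely valued martingale difference sequence $\xi$ with $\mathbb E[V(\xi)-\frac12\sum\xi_i^2]\ge LJ-1$. Let $S$ bound the absolute values of its partial sums; $S$ depends only on $n$ and $L$. Put $\epsilon=W/M$. For small $\delta>0$, let
$$I=[\beta^{\min}+\delta+\epsilon S,\ \alpha^{\max}-\epsilon S].$$
Its length $W'=W-\delta-2\epsilon S$ is positive for large $M$.

Start $z_t$ in $I$, and use frames of $L'=L+2\ell+1$ slots. In each frame, $z_t$ does the following:

1. It rests for $\ell$ slots.
2. It makes the steps $\epsilon\xi_1,\dots,\epsilon\xi_L$, using a fresh copy of $\xi$.
3. It rests for another $\ell$ slots.
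4. It is projected onto $I$.

Quote $\alpha_t=z_t$ and $\beta_t=z_t-\delta$, so that Lemma 6 applies with $r=1$. Put $\bar V=\mathbb EV(\xi)/L'$ and $\bar Q=\mathbb E\sum\xi_i^2/(2L')$.

The clairvoyant holds $c(\frac12+\omega_i)$ before step $i$, where $\omega$ attains $V(\xi)$. It uses the rests to reposition, and holds $c/2$ at each projection. By the strong law over frames, its average revenue converges to some $a_{\rm off}\ge c\epsilon\bar V-\delta P_b$.

For a causal controller, $\sum z_tx_t=\sum(C_{t-1}-C/2)(z_t-z_{t-1})+O(1)$. The martingale steps contribute $o(T)$ almost surely, and a projection of size $\zeta$ contributes at most $C\zeta/2$.

To bound the projections, consider the squared distance from $z_t$ to the midpoint of $I$. This quantity is bounded. The martingale steps raise it by a total of $2\epsilon^2\bar QT+o(T)$, while a projection of size $\zeta$ lowers it by at least $W'\zeta$. The projections therefore have total size at most $2\epsilon^2\bar QT/W'+o(T)$, and we may take $a_{\rm on}=C\epsilon^2\bar Q/W'$.

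Let $\delta\downarrow0$, and substitute $\epsilon=Wc/(\varphi C)$ and $\Theta=\varphi(\varphi-1)/J$. This gives
$$\varphi\Big(1+\frac{a_{\rm on}}g\Big)-\Big(1+\frac{a_{\rm off}}g\Big)\le(\varphi-1)\chi,\qquad\chi:=1-\frac1J\Big(\bar V-\frac{\bar Q}{1-2S/M}\Big).$$
By Lemma 6, $\rho^*\ge\varphi-(\varphi-1)[\chi]^+$. Since $\bar V-\bar Q\ge(LJ-1)/L'$, letting $M\to\infty$ and then $L\to\infty$ sends $[\chi]^+$ to zero.

Finally, fix $\Theta$ and let $C/c\to\infty$. Comparing the limit just proved with (8) shows that $J\le\bar J$. The lower bound on $J$ was noted after (6). ∎

Consider the benchmark of [1], with $c=C=nP_b$ and $n$ any positive integer. Since $|1-m_*/m|\le1/4$, (8) yields
$$\frac{15}{16}\Big[\varphi\Big(\frac{WP_b}{8g}\Big)-1\Big]\le\rho^*-1\le\varphi\Big(\frac{WP_b}{4g}\Big)-1.\tag{9}$$
Neither side depends on the battery size. By (1) and Lemma 6, the worst-case throughput gap for equal weights is therefore $\frac N2\log(WP_b/g)+O(N)$ when $WP_b\ge g$. As $WP_b/g\to\infty$, the two bounds in (8) differ by at most half a bit per stream.

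A fixed spread does not remove this effect. Fix $r\in(0,1)$, and suppose $\beta^{\min}\le r^2\alpha^{\max}/2$. Lemma 7 with $m=\lceil\sqrt{\alpha^{\max}P_b/g}\,\rceil$ gives a gap of at least $\frac N2\log(\alpha^{\max}P_b/g)-O_r(N)$ under the tariff $\beta_t=r\alpha_t$. This holds even when $P_c=0$.

Removing sell-back altogether changes the order of the gap. The proof uses an exponential price curve, as in [6].

**Theorem 2** *Let $\beta_t=0$ for all $t$, $P_c=0$ and $G^{\max}=g$, and put $\vartheta=\log(1+\alpha^{\max}P_b/g)$. For every $\eta>0$, some causal controller meets the battery and budget constraints on every input and satisfies, for every clairvoyant schedule,*
$$\limsup_{T\to\infty}\langle R_t(P_t^*)-R_t(P_t)\rangle_T\le N\big(1+[\log(4\vartheta c/C)]^+\big)+\eta.$$

*Proof.* Put $\bar p=g/P_b$ and $\nu(y)=\bar p\,(e^{\vartheta(1-y/C)}-1)$. Use the storage curve $Y_t=\nu^{-1}$ on $(-\bar p,\infty)$, with $\bar\lambda=N/g$. Since $\nu$ decreases, every bounded sequence $k_t$ satisfies
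$$\nu(k_t)(k_t-k_{t-1})\le\int_{k_{t-1}}^{k_t}\nu\simeq0.$$
Taking $k_t=C_t$ gives $-p_tx_t\preceq0$, so the budget is met by Lemma 2(c).

Fix $s\in(0,1]$. Taking $k_t=C_t+s(c-y_t)$ and $p_t'=\nu(k_t)$ gives $p_t'(su_t-x_t)\preceq0$. With $\delta=\vartheta sc/C$, we also have
$$e^{-\delta}\le\frac{p_t'+\bar p}{p_t+\bar p}\le1.$$

Here $G_t\ge0=G_t(0)$ and $\bar px\le g\le N/\lambda_t$. So by (5), every maximizer of (4) at price $p$ satisfies $(p+\bar p)x\le2N/\lambda_t$. The optimal value $U_t(p)$ of (4) is convex in $p$, with subgradient $-x$. Integrating gives $U_t(p_t')-U_t(p_t)\le2N\delta/\lambda_t$. In addition,
$$-(p_t-p_t')x_t\le\delta(p_t+\bar p)([x_t]^+-x_t)\preceq2N\delta/\lambda_t.$$

Combining these bounds,
$$\begin{aligned}&\frac{R_t(sP_t^*)-R_t(P_t)}{\lambda_t}-G_t(sP_t^*-su_t)+G_t(P_t-x_t)\\&\qquad\le U_t(p_t')-U_t(p_t)+p_t'(su_t-x_t)-(p_t-p_t')x_t\ \preceq\ \frac{4N\delta}{\lambda_t}.\end{aligned}$$
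Multiplying by $\lambda_t$ and arguing as in Lemma 3 gives
$$\limsup\langle R_t(sP_t^*)-R_t(P_t)\rangle_T\le4N\delta+\eta.$$
Now apply (1) with $s=\min\{1,C/(4\vartheta c)\}$. ∎

## 4. NUMERICAL RESULTS

The table evaluates the bounds for the battery and price range used in [1]: $c=C=50$ kWh, $P_b=5$ kWh per slot, $\alpha^{\max}=1$ and $\beta^{\min}=0.09$. The last column applies Lemma 7 under the restriction $\beta_t=0.9\alpha_t$ of [1]. All entries are computed from the formulas, without simulation.

| Margin $g$ | Upper bound on $\rho^*$ | Lower bound on $\rho^*$ | Lower bound with $\beta_t=0.9\alpha_t$ |
|---|---|---|---|
| 10 | 1.103 | 1.053 | 1 (trivial) |
| 1 | 1.676 | 1.403 | 1.227 |
| 0.1 | 3.902 | 2.936 | 2.507 |

At $g=10$, the linear curve loses at most 0.43 dB on every admissible input. At $g=0.1$, no causal controller can guarantee a loss below 4.6 dB.

## 5. CONCLUSIONS

For inputs with bounded prices and harvests and a positive budget margin, the value of foresight was expressed as a loss in transmit power. The law $\varphi(JWc^2/(Cg))$ was shown to be asymptotically exact for fixed $c/P_b$, and exact for $c\le P_b$ under an integrality condition. Enlarging both batteries does not remove the worst-case loss. Two questions remain open: a closed form for $J(n)$ when $n>1$, and whether the bound of Theorem 2 is tight.
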